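\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{note}{Note}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hmu}{\widehat{\mu}}

\title{Never Worse than Simple Random Sampling:\\ The Exact Limits of Safe Mean Estimation with Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that use covariates $X$ to estimate the mean $\mu$ of a $k$-class variable $Y$ from $N$ labels can lose to simple random sampling at a given budget. Call a procedure \emph{safe} if its mean squared error is at most $\Var(Y)/N$ for every distribution. We determine how accurate a safe procedure can be. Let $\eta(X)$ and $\sigma(X)$ be the conditional mean and standard deviation of $Y$. We give an active learning algorithm (``SafeStrata'') that is safe and exactly unbiased at every budget. Whenever $\eta$ is not constant, $N$ times its mean squared error converges to
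\[
V_\circ=\sup_\theta\Big(\E\big[\sigma(X)\sqrt{1+\theta(\eta(X)-\mu)}\,\big]\Big)^2 ,
\]
where $\theta$ ranges over values that keep the radicand nonnegative. No safe procedure, biased or not, has a smaller local asymptotic minimax risk. For binary labels, $V_\circ$ is strictly below the semiparametric efficiency bound of prediction-powered inference as soon as $\eta$ takes three values, and the ratio can be arbitrarily small. A safe procedure must report the unweighted average of its labels. Our algorithm oversamples noisy regions all the same, and cancels the resulting bias through its choice of later queries. We also show that exponential savings are incompatible with safety, and that the Neyman bound costs less than one additional label.
\end{abstract}

\section{Introduction}

An analyst who can afford $N$ labels can always draw a simple random sample (SRS) and report its average. The estimate is unbiased, has variance $\Var(Y)/N$, and needs no model. Covariates offer large improvements. One can learn strata and allocate labels among them adaptively (Morimoto, Goldin and Ho, 2025), correct the average with a predictor (Angelopoulos et al., 2023a,b), or label the points about which a predictor is uncertain (Zrnic and Cand\`es, 2024). A central part of the case for such methods is that little is lost when the covariates turn out to be useless.

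The available assurances are asymptotic or hold up to constants. Morimoto et al.\ prove that their PartiBandits algorithm matches SRS in order of magnitude, and observe that SRS is more accurate at small budgets. Mani et al.\ (2026) prove that PPI++, which is never worse than SRS in the limit, is worse in finite samples when its predictions are weak. This leaves a basic question. \emph{How much can an analyst gain from covariates while never doing worse than SRS, for any distribution, at the actual budget?}

There are two natural guesses. One is $\E[\sigma^2(X)]/N$. This is the variance of proportional sampling from ideal strata, and also the efficiency bound when the labeled points are drawn at random. The other is $(\E[\sigma(X)])^2/N$, the variance of the Neyman allocation on ideal strata. Both guesses are wrong in general, and the answer lies between them.

Two obstacles make it hard to pass the first benchmark. Safety turns out to forbid any weighting of the labels, whereas the usual way to compensate for oversampling a region is to down-weight it. Moreover, when $X$ is independent of $Y$ there is no slack at all. An algorithm that is misled by its pilot data, even with exponentially small probability, has nothing with which to pay for the mistake.

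\subsection{Summary of Contributions}

We make four contributions. First, for given strata we construct a subroutine (``Rebalance'') whose unweighted sample mean is unbiased and safe at every budget, and has variance at most $V_\circ(\G)/N+\tilde{\mathcal O}(N^{-4/3})$, where $V_\circ(\G)$ is the value of $V_\circ$ for those strata (Theorem~\ref{thm:sub}). Second, we combine it with an arbitrary learner of strata. The resulting algorithm is safe however badly the learner performs, and one choice of learner attains $V_\circ$ for every distribution (Theorem~\ref{thm:main} and Corollary~\ref{cor:univ}). Third, we prove that $V_\circ$ is optimal, including the constant. It is a lower bound at every $N$ for unbiased safe procedures, and a local asymptotic minimax lower bound for all safe procedures (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}). Fourth, we identify what safety costs. The exponentially small term in the PartiBandits rate must become $N^{-2}$, up to logarithms. The gap between $V_\circ$ and the Neyman bound persists under a sufficiently small exponential relaxation of safety, and disappears under any subexponential one (Propositions~\ref{prop:vc} and~\ref{prop:slack}).

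\section{Related Work}

Two lines of work lead to our question. The first is adaptive stratified sampling. \'Etor\'e and Jourdain (2010) and Carpentier, Munos and Antos (2015) learn the Neyman allocation on given strata, and Aznag, Cummings and Elmachtoub (2023) treat the estimation of subgroup means. Morimoto et al.\ (2025), whose setting and two-stage architecture we follow, also learn the strata. Assuming exponential savings in classification, they obtain squared error $\tilde{\mathcal O}((\nu+e^{-cN/\log N})/N)$, where $\nu$ is the best loss in a hypothesis class. The estimators of the population mean in these papers reweight the strata, and Theorem~\ref{thm:lb1} shows that this is incompatible with safety. The classical safe design is proportional stratification (Cochran, 1977), which cannot pass $\E[\sigma^2(X)]/N$.

The second line concerns guarantees against harm. PPI++ (Angelopoulos et al., 2023b) and robust active inference (Li, Zrnic and Cand\`es, 2025) have asymptotic guarantees. The closest finite-sample result is the negative one of Mani et al.\ (2026). Lin, Ham and Bojinov (2026) study when adaptive allocation beats uniform allocation in finite samples for estimating the means of several arms. Imbens, Qin and Wager (2025) prove uniform dominance of adaptive designs for best-arm identification, at the level of error exponents. To our knowledge, no earlier procedure is safe and has asymptotic variance below $\E[\sigma^2(X)]$.

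Several of our tools are classical. The proof that safety forces the sample mean is the differential inequality argument of Hodges and Lehmann (1951) and Karlin (1958), applied to an adaptive transcript. Information bounds for sampling designs appear in Godambe and Joshi (1965) and Armstrong (2022). Our target allocation has the form of a Neyman allocation with unequal costs (Cochran, 1977), and we use inverse probability weighted residuals (Robins, Rotnitzky and Zhao, 1994) to decide where to sample. Adaptively collected sample means are typically biased (Shin, Ramdas and Rinaldo, 2019). We avoid bias through a skew-symmetric feedback rule, which is reminiscent of the nonreversible perturbations used to accelerate diffusions (Hwang, Hwang-Ma and Sheu, 1993).

\section{Notation and Problem Setups}

\subsection{Main Setup}

The covariate lies in a standard Borel space and has a known distribution $P_X$. Corollary~\ref{cor:pool} treats a finite unlabeled pool. After rescaling, $Y$ takes values in a set $\mathcal Y\subset[0,1]$ of size $k\ge2$. A \emph{model} is any conditional distribution $P(y\mid x)$.

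In each of $N$ rounds, a \emph{procedure} chooses $X_t$ using past labels and private randomness, and receives a fresh label $Y_t\sim P(\cdot\mid X_t)$. We require $\Pr(X_t\in A)=0$ whenever $P_X(A)=0$, which holds for any rule that selects from an IID pool. The procedure returns $\hmu\in[0,1]$. We write $\bar Y$ for the average of its $N$ labels and $\mu=\E[Y]$. A procedure is \emph{$\zeta$-safe} if
\[
\E(\hmu-\mu)^2\le \frac{\Var(Y)}{N}+\zeta\qquad\text{for every model},
\]
and \emph{safe} if it is $0$-safe.

For a function $f$ of $x$, put $\av f=\int f\,dP_X$. Norms and variances of such functions are also taken under $P_X$. Let $\eta(x)=\E[Y\mid X=x]$ and $\sigma^2(x)=\Var(Y\mid X=x)$. Then $\Var(Y)=\Sigma_1+B$, where $\Sigma_1=\av{\sigma^2}$ and $B=\Var(\eta)$. For bounded functions $s\ge0$ and $m$, define
\[
\Lambda(m)=\{\lambda=1+\theta(m-\av m):\theta\in\mathbb R,\ \lambda\ge0\text{ a.s.}\},
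\qquad
V(s,m)=\sup_{\lambda\in\Lambda(m)}\av{s\sqrt\lambda}^2 .
\]
The \emph{safe efficiency bound} is $V_\circ=V(\sigma,\eta)$ if $B>0$, and $V_\circ=\Var(Y)$ if $B=0$. Lemma~\ref{lem:V} shows that when $B>0$,
\begin{equation}\label{eq:primal}
V_\circ=\inf\big\{\av{\sigma^2/q}:\ q>0,\ \av q=1,\ \av{q\eta}=\mu\big\}.
\end{equation}
This is Neyman's problem for a sampling density $q$, with the added constraint that sampling from $q$ must leave the mean of $Y$ unchanged.

A \emph{stratifier} $\mathcal S$ takes labeled data and the budget, and returns a finite partition $\G$ of the covariate space. Let $\eta_\G(x)$ and $\sigma_\G(x)$ be the mean and standard deviation of $Y$ in the stratum containing $x$. The following condition is used only for efficiency.

\begin{assumption}[Consistent Stratification]\label{ass}
Every stratum has probability at least $N^{-1/7}$, and $\|\eta_\G-\eta\|_2+\|\sigma_\G-\sigma\|_2\to0$ in probability as $N\to\infty$.
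\end{assumption}

\subsection{Setup for a SafeStrata Subroutine, Rebalance}

Fix $\G=\{A_1,\dots,A_G\}$, with $P_g=P_X(A_g)$ and $\kappa=\min_gP_g>0$. We identify vectors in $\mathbb R^G$ with functions that are constant on strata, so that $\av f=\sum_gP_gf_g$. The quantities $\Sigma_1(\G)$, $B(\G)$ and $V_\circ(\G)$ are defined as above from $(\sigma_\G,\eta_\G)$. To request a label from $A_g$ is to label a fresh draw from $P_X(\cdot\mid A_g)$.

We round allocations by stratified resampling (Kitagawa, 1996). Let $\ell_1,\dots,\ell_G\ge0$ have an integer sum $L$. The routine $\mathrm{Draw}(\ell)$ cuts $[0,L]$ into consecutive intervals of lengths $\ell_g$. For each $j\le L$, it independently picks a uniform point of $[j-1,j]$ and requests a label from the stratum whose interval contains that point.

\section{Our Algorithms and Performance Guarantees}

We begin with given strata, where the main difficulty already appears, and then turn to learned strata. All proofs are in the Appendix.

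\subsection{SafeStrata Subroutine: Rebalance}

Rebalance estimates the solution of \eqref{eq:primal} from a warm start and spends most of its budget sampling from it. It holds back a small reserve and places those last labels so as to correct the unweighted average.

\begin{algorithm}[ht]
\caption{Rebalance}
\begin{algorithmic}[1]
\Require Budget $N$, strata $\G$, warm-start size $n\in\{1,\dots,N\}$.
\State Set $\tau=n/N$, $\gamma=4\sqrt{\log N/(n\kappa)}$ and $\beta=50\tau+8\gamma/(\tau\kappa)$. If $\beta>1/4$, run $\mathrm{Draw}((NP_g)_g)$ and go to the output.
\State Request $n_g=\lfloor nP_g\rfloor$ labels from each $A_g$. Let $m_g$ be their mean and $\widehat\sigma_g^2$ their unbiased sample variance. Put $\hB=\Var(m)$. If $\hB<\beta$, set $D=0$ and go to Step 7.
\State Put $s=\widehat\sigma+2\gamma$. Let $q^*$ minimize $\av{s^2/q}$ over positive vectors $q$ with $\av q=1$ and $\av{qm}=\av m$.
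\State Set $q=(1-\tau)q^*+\tau$, \ $u=q-1$, \ $v=(m-\av m)/\hB$ \ and \ $K=n\kappa\hB^{1/2}$.
\State For $t=1,2,\dots$, choose stratum $g_t=g$ with probability $P_gq_g$, request a label $Y_t$ from it, and compute
\[
r_t=(Y_t-m_{g_t})/q_{g_t},\qquad a_t=u_{g_t}r_t,\qquad b_t=1+v_{g_t}r_t .
\]
Stop at the first time $t=T$ at which $t=N-10n$, or $|\sum_{i\le t}a_i|>K$, or $|\sum_{i\le t}(b_i-1)|>K$, or some $g$ has been chosen in this step more than $P_g(tq_g+n)$ times.
\State Request another $n_g$ labels from each $A_g$, with mean $m'_g$. Put $c=\sum_{t\le T}(b_t-1)$ and
\[
D=\sum_{t\le T}(b_tu-a_tv)+c\big(\av{vm'}u-\av{um'}v\big).
\]
\State Run $\mathrm{Draw}(\ell)$, where $\ell_g$ is $P_g(N+D_g)$ minus the number of labels already requested from $A_g$.
\Statex \textbf{Output:} $\hmu_{\mathrm R}$, the unweighted average of all $N$ labels.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sub}
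For every model and all $\G$, $N$ and $n$, Rebalance is well defined and uses exactly $N$ labels. Moreover:
\begin{enumerate}
\item[(i)] $\E[\hmu_{\mathrm R}]=\mu$ and $N\Var(\hmu_{\mathrm R})\le\Var(Y)$.
\item[(ii)] If $\beta\le1/4$, then $N\Var(\hmu_{\mathrm R})\le\Sigma_1(\G)+B(\G)/2$.
\item[(iii)] If $B(\G)\ge2\beta$, then $N\Var(\hmu_{\mathrm R})\le V_\circ(\G)+12\tau$.
\end{enumerate}
\end{theorem}

Taking $n=\lceil N^{2/3}\log N\rceil$ for large $N$ gives $\beta\to0$, and hence variance at most $V_\circ(\G)/N+\tilde{\mathcal O}(N^{-4/3})$. No lower bound on the stratum variances is needed.

To see why there is no bias, put $a=\av{u\eta_\G}$ and $b=\av{v\eta_\G}$. Shifting the allocation by $u$ adds $a$ to the expected sum of the labels, and shifting it by $v$ adds $b$. Neither number is known, but $a_t$ and $b_t$ estimate them without bias. The shift $b_tu-a_tv$ therefore adds $ba-ab=0$ on average, whatever happened in the warm start. If the warm start is accurate, then $a\approx0$ and $b\approx1$, and the shift adds approximately $-a_t$. The residual $Y_t-m_{g_t}$ then has net coefficient $1-u_{g_t}/q_{g_t}=1/q_{g_t}$. In this way the later queries reproduce inverse probability weighting.

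Safety also requires control when the warm start is wrong. Stratification saves an amount of variance proportional to $B(\G)$, which is quadratic in $\eta_\G-\mu$. The last term in Step 6 makes the expected shift quadratic in $\eta_\G-\mu$ as well. The harm from a rare bad warm start is then a small multiple of the saving, however close the model is to independence.

The leading constant in Theorem~\ref{thm:sub} cannot be reduced.

\begin{theorem}[Lower Bound at Every Budget]\label{thm:lb1}
Every safe procedure satisfies $\hmu=\bar Y$ almost surely under every model. If it is also unbiased for every model, then $N\Var(\hmu)\ge V_\circ$ for every model.
\end{theorem}

When the covariate is the stratum index, this matches Theorem~\ref{thm:sub}. It also shows that the choice of queries is essential. If the labeled points are IID, the only safe estimator is the SRS mean, so the phenomenon found by Mani et al.\ (2026) for PPI++ affects every adjustment.

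\subsection{SafeStrata}

The main algorithm learns strata from a short first stage and keeps those labels in the final average.

\begin{algorithm}[ht]
\caption{SafeStrata}
\begin{algorithmic}[1]
\Require Stratifier $\mathcal S$, budget $N$, first-stage size $0\le n_0<N$.
\State \textbf{Stage 1.} Label an SRS of size $n_0$ and run $\mathcal S$ to obtain $\G$.
\State \textbf{Stage 2.} Run Rebalance on $\G$ with budget $N'=N-n_0$ and $n=\lceil (N')^{5/6}\rceil$.
\Statex \textbf{Output:} $\hmu_{\mathrm{SS}}$, the unweighted average of all $N$ labels.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every stratifier and every budget, SafeStrata is unbiased and safe. With $\tau$ and $\beta$ as in Stage 2,
\[
N\Var(\hmu_{\mathrm{SS}})\le\E[V_\circ(\G)]+12\tau+\frac{n_0}{4N}+\frac14\Pr\big(B(\G)<2\beta\big).
\]
If $n_0=o(N)$ and Assumption~\ref{ass} holds, then $N\,\E(\hmu_{\mathrm{SS}}-\mu)^2\to V_\circ$.
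\end{theorem}

\textit{Result Intuition.} Neyman allocation moves labels from predictable regions to noisy ones. An unweighted average tolerates this if the labels removed have the same mean as those added. For example, one can give up a sure $0$ and a sure $1$ in exchange for two fair coins. Equation~\eqref{eq:primal} is the best that such exchanges can achieve.

\textit{Proof Sketch.} Theorem~\ref{thm:sub} applies conditionally on Stage 1, so the errors of the two stages are orthogonal and neither is worse than SRS. Upper semicontinuity of $V$ bounds the limit from above, and Theorem~\ref{thm:lb1} bounds it from below.

\begin{corollary}[No assumptions]\label{cor:univ}
There is a stratifier, depending only on $P_X$ and $N$, that satisfies Assumption~\ref{ass} for every model. Thus a single safe algorithm attains $V_\circ$ for all models.
\end{corollary}

\begin{corollary}[Size of the gain]\label{cor:gain}
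Suppose $B>0$. Then $\av\sigma^2\le V_\circ\le\Sigma_1$. Equality holds on the left exactly when $\sigma(X)$ and $\eta(X)$ are uncorrelated. It holds on the right exactly when $\sigma^2(X)$ is almost surely an affine function of $\eta(X)$. For binary labels, $V_\circ<\Sigma_1$ unless $\eta(X)$ takes only two values, and $V_\circ/\Sigma_1$ can be arbitrarily small.
\end{corollary}

\begin{corollary}[Finite pool, unknown $P_X$]\label{cor:pool}
Fix strata $\G$ of unknown positive probabilities, and suppose the analyst has only $M\ge2N$ IID unlabeled points. There is an unbiased procedure with variance at most $\Var(Y)/N$ for every joint distribution. If $N\to\infty$ and $M/N\to\infty$, it satisfies $\limsup N\Var(\hmu)\le V_\circ(\G)$.
\end{corollary}

Biased estimators can be superefficient at individual models, so the general lower bound takes a local minimax form. Let $\mathcal U_\epsilon(P)$ be the set of models $P'$ with $|P'(y\mid x)-P(y\mid x)|\le\epsilon$ for all $x$ and $y$.

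\begin{theorem}[Lower Bound for All Safe Procedures]\label{thm:lb2}
For any sequence of safe procedures, any model $P$ and any $\epsilon>0$,
\[
\liminf_{N\to\infty}\ \sup_{P'\in\mathcal U_\epsilon(P)}N\,\E_{P'}\big(\hmu-\mu(P')\big)^2\ \ge\ V_\circ(P).
\]
The same holds for $(ek)^{-3N}$-safe procedures, and for all procedures that report $\bar Y$.
\end{theorem}

So $V_\circ$ is also the efficiency bound for unweighted averages under adaptive sampling, whether or not safety is required. The next two results describe what safety gives up. The first concerns the regime of small noise studied by Morimoto et al.\ (2025).

\begin{proposition}[Exponential savings are not safe]\label{prop:vc}
Let $\mathcal Y=\{0,1\}$, let $\mathcal C$ have VC dimension $d\ge1$, and put $\er(h)=\Pr(h(X)\ne Y)$ and $\nu=\inf_{h\in\mathcal C}\er(h)$. Some unbiased safe procedure satisfies
\[
\Var(\hmu)\le\frac{2\nu}{N}+\frac{Cd\log^2(2N)}{N^2}
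\]
for every model, where $C$ is an absolute constant. Conversely, if $\mu=1/2$ and $N$ is odd, every safe procedure has $(\hmu-\mu)^2\ge1/(4N^2)$ almost surely, even for a noiseless threshold.
\end{proposition}

\begin{proposition}[The price of the Neyman bound]\label{prop:slack}
For any sequence $\zeta_N=e^{-o(N)}$ there are unbiased procedures such that, for every model, $\Var(\hmu)\le(1+\zeta_N)\Var(Y)/N$ for all $N$, and $\limsup N\Var(\hmu)\le\av\sigma^2$.
\end{proposition}

Thus the gap between $V_\circ$ and the Neyman bound belongs to exact safety and its exponentially small relaxations. With $\zeta_N=1/N$, an analyst attains the Neyman bound and is never worse than an SRS of size $N-1$.

\section{Numerical Illustration}

The table gives values of $N$ times the asymptotic variance for binary labels, computed from the formulas. The first three models are taken from Morimoto et al.\ (2025). In the first two, symmetry makes the entire Neyman gain safe. In the last, a safe procedure needs asymptotically one fifth as many labels as an efficient estimator based on IID labeled points.

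\begin{center}
\begin{tabular}{lcccc}
\toprule
Model & SRS & $\Sigma_1$ & $V_\circ$ & Neyman\\
\midrule
$\eta(x)=1/(1+e^{-20(2x-1)})$, $X\sim\mathrm{Unif}[0,1]$ & .2500 & .0250 & .0062 & .0062\\
$\eta=0,\,0.1,\,0.9,\,1$ with equal masses & .2500 & .0450 & .0225 & .0225\\
$\eta=0,\,0.25$ with equal masses & .1094 & .0938 & .0938 & .0469\\
$\eta=0,\,0.5,\,1$ with masses $0.7,\,0.1,\,0.2$ & .1875 & .0250 & .0050 & .0025\\
\bottomrule
\end{tabular}
\end{center}

The constants in Rebalance are conservative. As written, it departs from proportional sampling only at budgets far beyond practical use. The feedback mechanism itself works at small budgets, as the following rule shows.

Take binary labels, three equally likely strata indexed modulo 3, and $N=6n$. Request $n$ labels from each stratum and let $S_g$ be their sum. Round each $S_g/2$ to an integer $Z_g$, breaking ties by independent fair coins. Then request $n+Z_{g+1}-Z_{g-1}$ more labels from stratum $g$, and report $\bar Y$.

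Put $\delta_g=\eta_{g+1}-\eta_{g-1}$, so that $\sum_g\delta_g=\sum_g\delta_g\eta_g=0$. Then $N(\bar Y-\mu)$ is the sum of the second-round label noise and
\[
\sum_g(S_g-n\eta_g)(1-\delta_g/2)-\sum_g\delta_g(Z_g-S_g/2).
\]
Hence $\bar Y$ is unbiased. The expected second-round counts are $n(1+\delta_g/2)$, so
\[
N^2\Var(\bar Y)=N\Sigma_1+n\sum_g\sigma_g^2\Big(\frac{\delta_g^2}{4}-\frac{\delta_g}{2}\Big)+\frac14\sum_g\delta_g^2\Pr(S_g\text{ is odd}).
\]
We have $\sum_g\delta_g^2=9B$ and $|\sum_g\sigma_g^2\delta_g|=|\sum_g(\eta_g-\mu)^2\delta_g|\le3B$. The last two terms therefore total at most $(\frac9{16}+\frac32+\frac94)nB\le NB$, and the rule is safe for every $n$. At $\eta=(0,\frac12,1)$ it has $N\Var(\bar Y)=\frac7{96}+\frac1{8N}$, which is below $\Sigma_1=\frac8{96}$ from $N=18$ onward.

\section*{Appendix}

\subsection*{Proofs}

We need two lemmas before proving Theorem~\ref{thm:sub}. Fix refining finite partitions $\G_1,\G_2,\dots$ that generate the Borel sets, with $\G_1$ trivial, and ignore cells of probability zero. Martingale convergence for the first two conditional moments gives
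\begin{equation}\label{eq:mart}
\eta_{\G_j}\to\eta\quad\text{and}\quad\sigma_{\G_j}\to\sigma\qquad\text{in }L^2(P_X),\text{ for every model.}
\end{equation}

\begin{lemma}\label{lem:V}
Let $s,s',s_j$ be bounded and nonnegative, and let $m,m',m_j$ take values in $[0,1]$.
\begin{enumerate}
\item[(a)] $\av s^2\le V(s,m)\le\av{s^2}$ and $V(s,m)^{1/2}\le V(s',m)^{1/2}+\|s-s'\|_2$.
\item[(b)] If $m\in\mathbb R^G$, $\Var(m)>0$ and $\|m-m'\|_\infty\le\gamma$, then
$V(s,m)\le\big(1+2\gamma/\sqrt{\kappa\Var(m)}\big)V(s,m')$.
\item[(c)] If $s,m\in\mathbb R^G$ and $s>0$, the minimum in Step 3 of Rebalance is attained and equals $V(s,m)$.
\item[(d)] If $s_j\to s$ and $m_j\to m$ in $L^2$ and $\Var(m)>0$, then $\limsup V(s_j,m_j)\le V(s,m)$.
\item[(e)] Equation \eqref{eq:primal} holds when $B>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $1\in\Lambda(m)$, $\|\sqrt\lambda\|_2=1$ and the Cauchy--Schwarz inequality.

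(b) Let $\lambda=1+\theta(m-\av m)\in\Lambda(m)$. Since $0\le\lambda\le1/\kappa$ and $\av\lambda=1$, we have $\theta^2\Var(m)\le\av{\lambda^2}\le1/\kappa$. With $\delta=2\gamma|\theta|$,
\[
0\le\lambda\le1+\delta+\theta(m'-\av{m'}).
\]
The right side is $1+\delta$ times an element of $\Lambda(m')$.

(c) Every feasible $q$ has $\av{q\lambda}=1$ for all $\lambda\in\Lambda(m)$, so
\begin{equation}\label{eq:weak}
\av{s\sqrt\lambda}^2\le\av{s^2/q}\av{q\lambda}=\av{s^2/q}.
\end{equation}
The feasible set is bounded and contains $1$, and the objective diverges when a coordinate tends to zero. A minimizer $q$ therefore exists. By Lagrange multipliers, $s^2/q^2=\alpha+\alpha'(m-\av m)$. Multiplying by $q$ and averaging gives $\alpha=\av{s^2/q}$. Then $\lambda=s^2/(\alpha q^2)$ lies in $\Lambda(m)$ and gives equality in \eqref{eq:weak}.

(d) If $\lambda_j=1+\theta_j(m_j-\av{m_j})\in\Lambda(m_j)$, then
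$|\theta_j|\Var(m_j)=|\av{\lambda_j(m_j-\av{m_j})}|\le1$.
So every subsequence has a further subsequence along which $\theta_j$ converges. Along it, $\lambda_j$ converges in $L^2$ to some $\lambda\in\Lambda(m)$, and $\av{s_j\sqrt{\lambda_j}}\to\av{s\sqrt\lambda}$.

(e) Inequality \eqref{eq:weak} holds for general functions and gives one direction. For the other, let $q_j$ be the minimizer in (c) for $s_j=\sigma_{\G_j}+1/j$ and $m_j=\eta_{\G_j}$. It is feasible in \eqref{eq:primal}. The law of total variance gives $\av{\sigma^2/q_j}\le\av{s_j^2/q_j}=V(s_j,m_j)$. Now apply \eqref{eq:mart} and (d).
\end{proof}

\begin{lemma}\label{lem:draw}
Let $g_1,\dots,g_L$ be the strata chosen by $\mathrm{Draw}(\ell)$. For $f\in\mathbb R^G$, the sum $\sum_jf_{g_j}$ has mean $\sum_g\ell_gf_g$ and variance at most $\min\{\sum_g\ell_gf_g^2,\ 2\sum_gf_g^2\}$.
\end{lemma}

\begin{proof}
The summands are independent, and stratum $g$ is chosen $\ell_g$ times on average. This gives the mean and the first bound. A unit interval contributes variance only if it overlaps the intervals of at least two strata. Each stratum's interval overlaps at most two such unit intervals, which gives the second bound.
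\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
In this proof $\eta$, $\sigma$, $\Sigma_1$ and $B$ refer to $\G$, and $V=V(\sigma,\eta)$. The \emph{noise} of a label from $A_g$ is $Y-\eta_g$.

Suppose $\beta>1/4$. By Lemma~\ref{lem:draw}, the sum of the labels has mean $N\mu$. Its variance is $N\Sigma_1$ from the noise, plus at most $NB$ from the choice of strata. This proves (i), and (ii) and (iii) are vacuous.

From now on $\beta\le1/4$. The definitions of $\beta$ and $\gamma$ give
\begin{equation}\label{eq:par}
\tau\le\frac1{200},\qquad\gamma\le\frac{\tau\kappa}{32},\qquad n\ge\frac{2^{14}}{\tau^2\kappa^3}.
\end{equation}
Call the run \emph{tilted} if $\hB\ge\beta$. In a tilted run,
\begin{equation}\label{eq:trig}
50\tau\le\hB\le1/4,\qquad\gamma\le\tau\kappa\hB/8 .
\end{equation}
Also $\av u=\av v=\av{um}=0$, $\av{vm}=1$ and $\tau\le q\le1/\kappa$. Consequently
\begin{equation}\label{eq:norms}
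\av{|u|}\le2,\quad\av{u^2}\le\frac1\kappa,\quad\|u\|_\infty\le\frac1\kappa,\quad
\av{v^2}=\frac1{\hB},\quad\|v\|_\infty\le(\kappa\hB)^{-1/2}.
\end{equation}

\medskip\noindent\textbf{The final allocation is feasible.}
Since $\av D=0$, the $\ell_g$ sum to the remaining budget. We must show that $\ell_g\ge0$. This is clear if the run is not tilted.

In a tilted run, $|a_t|$ and $|b_t-1|$ are at most $\tau^{-1}(\kappa\hB)^{-1/2}$, which is at most $K$ by \eqref{eq:par} and \eqref{eq:trig}. The stopping rule therefore gives $|c|\le2K$ and $|\sum_{t\le T}a_t|\le2K$. Since $|m'-\frac12|\le\frac12$, we have $|\av{um'}|\le1$ and $|1+\av{vm'}|\le1+\frac12\hB^{-1/2}\le\hB^{-1/2}$. Now
\[
D-Tu=c\,(1+\av{vm'})\,u-\Big(\sum_{t\le T}a_t+c\av{um'}\Big)v ,
\]
so \eqref{eq:norms} gives $\|D-Tu\|_\infty\le2n+4n=6n$. Before Step 7, the number of labels from $A_g$ is at most
\[
2nP_g+P_g(Tq_g+n)+1\le P_g(Tq_g+4n).
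\]
Since $T\le N-10n$, the target satisfies
\[
P_g(N+D_g)\ge P_g(N-T+Tq_g-6n)\ge P_g(Tq_g+4n).
\]

\medskip\noindent\textbf{Unbiasedness.}
In a tilted run, put
\[
a=\av{u\eta},\qquad b=\av{v\eta},\qquad\phi=bu-av,\qquad\rho^2=\sigma^2+(\eta-m)^2 .
\]
Then $\av{\phi\eta}=0$ and $\rho^2\le1$. Given the warm start, the draws in Step 5 are IID until stopped, with $\E[a_t]=a$ and $\E[b_t]=b$. By the definition of $D$,
\[
\av{D(\eta-\mu)}=\sum_{t\le T}z_t+cz',
\]
where
\[
z_t=ab_t-ba_t=a-\phi_{g_t}r_t,\qquad z'=-\av{\phi m'}=-\av{\phi(m'-\eta)} .
\]
In a run that is not tilted, set $T$, $c$ and all these quantities to zero.

Let $N_g$ be the final number of labels from $A_g$. By Lemma~\ref{lem:draw},
\[
\sum_gN_g(\eta_g-\mu)=\av{D(\eta-\mu)}+R,
\]
where $R$ has mean zero and variance at most $2B/\kappa$ given Steps 1--6. Let $\xi_t$ be the noise of the $t$th label in Step 5, and let $\Xi_2,\Xi_6,\Xi_7$ be the total noise in Steps 2, 6 and 7. Then
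\begin{equation}\label{eq:dec}
N(\hmu_{\mathrm R}-\mu)=\Xi_2+\sum_{t\le T}(\xi_t+z_t)+(\Xi_6+cz')+R+\Xi_7 .
\end{equation}
The event $\{t\le T\}$ is determined before draw $t$, and $c$ is determined before Step 6. The successive terms of \eqref{eq:dec} are thus bounded martingale differences. Hence $\E[\hmu_{\mathrm R}]=\mu$.

\medskip\noindent\textbf{The variance.}
We add the second moments of the terms in \eqref{eq:dec}. Write $\E_0$ for expectation given the warm start. By Wald's identity, $\E_0[c]=(b-1)\E_0[T]$ and
\[
\E_0[D]=\E_0[T+c]\,\phi=b\,\E_0[T]\,\phi .
\]
The squared noise terms therefore contribute
\[
\E\sum_gN_g\sigma_g^2=N\Sigma_1+\E\av{D\sigma^2}=N\Sigma_1+\E\big[Tb\av{\phi\sigma^2}\big].
\]
The conditional expectations of $\xi_tz_t$ and of $\Xi_6z'$ both equal $-\av{\phi\sigma^2}$. So the cross terms contribute
\[
-2\,\E\big[(T+c)\av{\phi\sigma^2}\big]=-2\,\E\big[Tb\av{\phi\sigma^2}\big].
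\]
The conditional variance of $z_t$ is at most $\av{\phi^2\rho^2/q}$. That of $z'$ is $\sum_gP_g^2\phi_g^2\sigma_g^2/n_g\le\av{\phi^2}/(2n)$.

Since $\av u=\av v=0$, the bounds \eqref{eq:norms} imply
\begin{equation}\label{eq:small}
a^2\le B/\kappa,\qquad b^2\le B/\hB,\qquad\av{\phi^2}\le4B/(\kappa\hB).
\end{equation}
Together with $|c|\le2K$, this gives $\E[(cz')^2]\le8nB$. Put
\[
J=-b\av{\phi\sigma^2}+\av{\phi^2\rho^2/q}
\]
in a tilted run, and $J=0$ otherwise. We have shown that
\begin{equation}\label{eq:var}
N^2\Var(\hmu_{\mathrm R})\le N\Sigma_1+(8n+2/\kappa)B+\E[TJ].
\end{equation}

\medskip\noindent\textbf{Inaccurate warm starts.}
Let $\mathcal E$ be the event that $\|m-\eta\|_\infty\le\gamma$ and $\|\widehat\sigma-\sigma\|_\infty\le\gamma$. For IID variables in $[0,1]$, Theorem 10 of Maurer and Pontil (2009) gives
\[
\Pr(|\widehat\sigma_g-\sigma_g|>\gamma)\le2e^{-(n_g-1)\gamma^2/2}.
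\]
Hoeffding's inequality gives the same bound for $m_g$. As $n_g-1\ge n\kappa/2$, we get $\Pr(\mathcal E^c)\le4GN^{-4}\le N^{-2}$.

For every warm start, \eqref{eq:small} and $\hB\ge\tau$ give $J\le5B/(\kappa\tau^2)\le NB$. Hence $\E[TJ;\mathcal E^c]\le B$. Since $1+2/\kappa\le n$, inequality \eqref{eq:var} becomes
\begin{equation}\label{eq:var2}
N^2\Var(\hmu_{\mathrm R})\le N\Sigma_1+9nB+\E[TJ;\mathcal E].
\end{equation}

\medskip\noindent\textbf{Accurate warm starts.}
Consider a tilted run in $\mathcal E$. Then $\sigma\le\rho\le s\le\sigma+3\gamma\le0.51$. By parts (a) and (c) of Lemma~\ref{lem:V}, and because $u^2/q\le q+1/q$,
\begin{equation}\label{eq:third}
\av{\rho^2/q}\le\frac{V(s,m)}{1-\tau}\le\frac13,\qquad\av{u^2\rho^2/q}\le1 .
\end{equation}
Parts (a) and (b), with \eqref{eq:par} and \eqref{eq:trig}, give $V(s,m)\le V(\sigma,m)+\tau/8$ and $V(\sigma,m)\le V+\tau/16$. Therefore
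\begin{equation}\label{eq:design}
\av{\sigma^2/q}\le V(s,m)+\tau/3\le V+\tau .
\end{equation}
Next, $a=\av{u(\eta-m)}$ and $b-1=\av{v(\eta-m)}$. By \eqref{eq:trig} and \eqref{eq:norms},
\begin{equation}\label{eq:drift}
\max\{|a|,|b-1|\}\le\gamma\hB^{-1/2}\le\frac{K}{8N}\le\tau,\qquad\|\phi-u\|_\infty\le\tau .
\end{equation}
It follows that $\av{|b\phi-u|}\le4\tau$, so $-b\av{\phi\sigma^2}\le-\av{u\sigma^2}+\tau$. Minkowski's inequality, \eqref{eq:third} and $\av{u^2/q}\le1/\tau$ give
\[
\av{\phi^2\rho^2/q}\le\av{u^2\rho^2/q}+3\tau\le\av{u^2\sigma^2/q}+\gamma^2/\tau+3\tau\le\av{u^2\sigma^2/q}+4\tau .
\]
Since $u^2/q-u=1/q-1$, we conclude from \eqref{eq:design} that
\begin{equation}\label{eq:J}
J\le\av{\sigma^2/q}-\Sigma_1+5\tau\le-(\Sigma_1-V)+6\tau .
\end{equation}

\medskip\noindent\textbf{Safety.}
In a tilted run in $\mathcal E$ we have $B^{1/2}\ge\hB^{1/2}-\gamma$, so $B\ge\hB/2\ge25\tau$. As $V\le\Sigma_1$, inequality \eqref{eq:J} gives $TJ\le6\tau N\le6NB/25$. In a run that is not tilted, $TJ=0$. By \eqref{eq:var2},
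\[
N\Var(\hmu_{\mathrm R})\le\Sigma_1+\Big(\frac9{200}+\frac6{25}\Big)B\le\Sigma_1+\frac B2 .
\]
This proves (i) and (ii).

\medskip\noindent\textbf{Efficiency.}
Suppose $B\ge2\beta$. Then $\gamma\le B^{1/2}/4$, so on $\mathcal E$ we have $\hB\ge9B/16\ge\beta$ and the run is tilted. Condition on such a warm start.

By \eqref{eq:norms} and \eqref{eq:third}, both $a_t$ and $b_t$ have variance at most $1/(\kappa\hB)$. By \eqref{eq:drift}, the partial sums of $a_t$ and of $b_t-1$ drift by at most $K/8$ in $N$ steps. Kolmogorov's maximal inequality bounds the probability that a given one of these sums stops Step 5 early by
\[
\frac{4N}{\kappa\hB K^2}=\frac4{n\tau\kappa^3\hB^2}\le\frac\tau{256},
\]
where we used $\hB\ge8\gamma/(\tau\kappa)$. The same inequality bounds the probability that a stratum count stops it early by
\[
\sum_g\frac{NP_gq_g}{(nP_g)^2}\le\frac1{n\tau\kappa^2}\le\frac\tau{256}.
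\]
Hence $\E[T;\mathcal E]\ge(1-N^{-2})(1-\tau)(1-10\tau)N\ge(1-12\tau)N$. Combining this with \eqref{eq:var2} and \eqref{eq:J},
\[
N\Var(\hmu_{\mathrm R})\le V+12\tau(\Sigma_1-V)+9\tau B+6\tau\le V+12\tau .\qedhere
\]
\end{proof}

Both lower bounds rest on the next lemma.

\begin{lemma}\label{lem:rigid}
If a procedure is $\zeta$-safe with $0\le\zeta\le1$, then $\E(\hmu-\bar Y)^2\le5(ek)^N\sqrt\zeta$ under every model.
\end{lemma}

\begin{proof}
For $\omega\in\mathbb R$, consider the model $Q_\omega(y\mid x)\propto e^{\omega y}$ on $\mathcal Y$, with mean $\mu_\omega$. Under it the labels are IID, whichever points are chosen. The density of the transcript, including the private randomness, with respect to its law under $Q_0$ is proportional to $e^{\omega N\bar Y}$.

Put $\Delta=\hmu-\bar Y$ and $f(\omega)=\E_\omega\Delta$. Then $|f|\le1$ and $f'(\omega)=N\E_\omega[\Delta(\bar Y-\mu_\omega)]$. Since $\bar Y$ has exactly the SRS variance, $\zeta$-safety gives
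\begin{equation}\label{eq:ric}
f(\omega)^2+\frac2Nf'(\omega)\le\E_\omega\Delta^2+\frac2Nf'(\omega)\le\zeta .
\end{equation}
Suppose $f(\omega_0)<-\sqrt\zeta$. Then $f'$ is bounded above by a negative constant wherever $f\le f(\omega_0)$, so $f\to-\infty$ as $\omega\to\infty$. Similarly, $f(\omega_0)>\sqrt\zeta$ forces $f\to\infty$ as $\omega\to-\infty$. Both are impossible, so $|f|\le\sqrt\zeta$.

Integrating \eqref{eq:ric} over $[0,1]$ shows that some $\omega\in[0,1]$ has $\E_\omega\Delta^2\le\zeta+4\sqrt\zeta/N\le5\sqrt\zeta$. Under this $Q_\omega$, every label has probability at least $1/(ek)$. The transcript law under any other model thus has density at most $(ek)^N$ with respect to its law under $Q_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
The first claim is Lemma~\ref{lem:rigid} with $\zeta=0$. For the second, fix a model $P$, a function $\lambda=1+\theta(\eta-\mu)\in\Lambda(\eta)$ and $r>0$. Put $\psi=\sqrt\lambda/\max\{\sigma,r\}$, with $\psi=0$ on the null set where $\lambda<0$. Then $\psi$ is bounded and $\psi^2\sigma^2\le\lambda$ almost everywhere. For small $|\omega|$, define the model
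\begin{equation}\label{eq:path}
P_\omega(y\mid x)=\big(1+\omega\psi(x)(y-\eta(x))\big)P(y\mid x).
\end{equation}
Its mean is $\mu+\omega\av{\psi\sigma^2}$. The likelihood of the transcript is a polynomial in $\omega$, with score $S=\sum_t\psi(X_t)(Y_t-\eta(X_t))$ at zero. Unbiasedness gives $\E[(\hmu-\mu)S]=\av{\psi\sigma^2}$. Since $\E\bar Y=\E\hmu=\mu$,
\[
\E S^2\le\E\sum_t\lambda(X_t)=N+\theta N(\E\bar Y-\mu)=N .
\]
By Cauchy--Schwarz, $N\Var(\hmu)\ge\av{\psi\sigma^2}^2$. Letting $r\downarrow0$ and taking the supremum over $\lambda$ gives $N\Var(\hmu)\ge V(\sigma,\eta)$. This settles the case $B>0$.

If $B=0$, we may assume $\Sigma_1>0$. Take $\psi\equiv1$ in \eqref{eq:path}. The model $P_\omega$ has conditional mean $\eta_\omega=\mu+\omega\sigma^2$, so $\sigma^2/\Sigma_1\in\Lambda(\eta_\omega)$ for $\omega\ne0$. Writing $\sigma_\omega$ for its conditional standard deviation,
\begin{equation}\label{eq:flat}
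V(\sigma_\omega,\eta_\omega)\ge\av{\sigma_\omega\sigma}^2/\Sigma_1\longrightarrow\Sigma_1=\Var(Y)\qquad\text{as }\omega\to0 .
\end{equation}
The variance of $\hmu$ is continuous in $\omega$, so the bound at $P_\omega$ passes to $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given Stage 1, the Stage 2 average is unbiased. So $\hmu_{\mathrm{SS}}$ is unbiased, and
\[
N^2\Var(\hmu_{\mathrm{SS}})=n_0\Var(Y)+(N')^2\,\E\big[\Var(\hmu_{\mathrm R}\mid\G)\big].
\]
Theorem~\ref{thm:sub}(i) gives safety. Parts (i) and (iii), with $\Var(Y)\le1/4$, give the stated inequality.

Under Assumption~\ref{ass}, $\tau\to0$ and $\beta=\mathcal O(N^{-1/28}\sqrt{\log N})\to0$. If $B>0$, then $B(\G)\to B$ in probability. Lemma~\ref{lem:V}(d) and boundedness give $\limsup\E[V_\circ(\G)]\le V_\circ$. Hence $\limsup N\Var(\hmu_{\mathrm{SS}})\le V_\circ$. If $B=0$, this already follows from safety. Theorem~\ref{thm:lb1} gives the reverse inequality.
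\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Return $\G_j$ for the largest $j\le N$ whose cells of positive probability all have probability at least $N^{-1/7}$. This $j$ tends to infinity, so \eqref{eq:mart} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
The inequalities are Lemma~\ref{lem:V}(a). The feasible $\theta$ form a compact interval with $0$ in its interior. On it, $\av{\sigma\sqrt{1+\theta(\eta-\mu)}}$ is continuous and concave, with derivative $\frac12\operatorname{Cov}(\sigma,\eta)$ at $0$. This gives the first equality condition.

The second is trivial if $\Sigma_1=0$. Otherwise, by the equality case of Cauchy--Schwarz, $V_\circ=\Sigma_1$ exactly when $\sigma^2/\Sigma_1\in\Lambda(\eta)$. For binary labels $\sigma^2$ is a strictly concave quadratic in $\eta$, and it agrees with an affine function at no more than two points.

Finally, let $\eta=0,\frac12,1$ with masses $\frac{1-w}2,w,\frac{1-w}2$. Then $\Sigma_1=w/4$ and $V_\circ=w^2/4$.
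\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
Let $\tilde P_g$ be the stratum frequencies in the pool, and take $n=\lceil N^{5/6}\rceil$. If every stratum has at least $N$ pool points and $\beta\le1/4$ for the masses $\tilde P_g$, run Rebalance with those masses. Each request labels the next unused pool point in the stratum. Otherwise, label $N$ pool points drawn uniformly without replacement and average them.

Condition on the stratum memberships, and let $\tilde\mu,\tilde\Sigma_1,\tilde B$ be computed with the masses $\tilde P_g$. Both rules have conditional mean $\tilde\mu$. For the uniform rule, $N$ times the conditional variance is
\[
\tilde\Sigma_1+\tilde B\,\frac{M-N}{M-1}\ge\tilde\Sigma_1+\frac{\tilde B}2 .
\]
By Theorem~\ref{thm:sub}(ii), Rebalance does no worse. Always using the uniform rule is SRS, so the combined procedure is unbiased and safe.

For the limit we may assume $B(\G)>0$. We have $N\Var(\tilde\mu)=NB(\G)/M\to0$, and $\tilde P_g\to P_g$ in probability. So Rebalance is used, and Theorem~\ref{thm:sub}(iii) applies, with probability tending to one. Represent the strata as consecutive subintervals of $[0,1]$ with lengths $\tilde P_g$ or $P_g$. The resulting step functions converge in $L^2$, and Lemma~\ref{lem:V}(d) completes the proof.
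\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
In each case of the theorem, $\E(\hmu-\bar Y)^2\to0$ uniformly over models, either trivially or by Lemma~\ref{lem:rigid}. We may assume that the lower limit is finite, and pass to a subsequence that attains it.

Take $\lambda$, $\psi$ and $P_\omega$ as in \eqref{eq:path}, with $|\omega|\le\delta=N^{-1/4}$. For large $N$ these models lie in $\mathcal U_\epsilon(P)$. Uniformly in $\omega$, it follows that $\E_\omega\hmu\to\mu$, and hence $\E_\omega\bar Y\to\mu$. The conditional mean under $P_\omega$ is within $\delta\|\psi\|_\infty$ of $\eta$, so
\[
\E_\omega\sum_t\lambda(X_t)=N+\theta\,\E_\omega\sum_t(\eta(X_t)-\mu)=N+o(N).
\]
The Fisher information of the transcript therefore satisfies, uniformly in $\omega$,
\[
I(\omega)=\E_\omega\sum_t\sum_y\frac{\psi(X_t)^2(y-\eta(X_t))^2\,P(y\mid X_t)}{1+\omega\psi(X_t)(y-\eta(X_t))}
\le\frac{\E_\omega\sum_t\lambda(X_t)}{1-\delta\|\psi\|_\infty}=N+o(N).
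\]
We apply the van Trees inequality (Gill and Levit, 1995) with prior density $\delta^{-1}\cos^2(\pi\omega/(2\delta))$. It says that any estimator of $\mu+\alpha\omega$ has maximum mean squared error on $[-\delta,\delta]$ at least $\alpha^2/(\sup I+\pi^2/\delta^2)$. Here $\alpha=\av{\psi\sigma^2}$ and $\delta^{-2}=o(N)$, so the lower limit is at least $\av{\psi\sigma^2}^2$. Letting $r\downarrow0$ and optimizing over $\lambda$ gives $V(\sigma,\eta)$.

If $B=0$ and $\Sigma_1>0$, apply this bound with radius $\epsilon/2$ at the models in \eqref{eq:flat}, and let them tend to $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vc}]
By Haussler (1995), $\mathcal C$ has a $1/N$-cover $\mathcal H\subseteq\mathcal C$ in $L^1(P_X)$ of size at most $e(d+1)(2eN)^d$. Divide the budget into epochs of sizes $n_j=1,2,4,\dots$, truncating the last. In epoch $j$, run $\mathrm{Draw}((n_jP_g)_g)$ on the strata of a classifier $h_j\in\mathcal H$. The first classifier is arbitrary, and $h_{j+1}$ minimizes the number $L_j(h)$ of mistakes on epoch $j$. Report $\bar Y$.

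The within-stratum variance for $h_j$ is at most $\er(h_j)$, since stratum means minimize squared loss (as in Morimoto et al., 2025). By Lemma~\ref{lem:draw}, given the past, the sum of the labels in epoch $j$ has mean $n_j\mu$ and variance at most
\[
\min\{n_j\Var(Y),\ n_j\er(h_j)+4\}.
\]
So the procedure is unbiased and safe.

Given the past, the observations in an epoch are independent and their average law is that of $(X,Y)$. Thus $\E e^{-L_j(h)}\le e^{-n_j\er(h)/2}$ for each $h$. Summing over $\mathcal H$ and using Jensen's inequality gives
\[
\E\big[n_j\er(h_{j+1})/2-L_j(h_{j+1})\big]\le\log|\mathcal H| .
\]
Since $\E L_j(h_{j+1})\le n_j(\nu+1/N)$, we get $\E\er(h_{j+1})\le2\nu+2/N+2\log|\mathcal H|/n_j$. Summing over epochs,
\[
N^2\Var(\bar Y)\le2\nu N+2+(1+\log_2N)(4\log|\mathcal H|+5).
\]
For the converse, Theorem~\ref{thm:lb1} shows that $N\hmu$ is an integer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
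First fix $\G$ and $\epsilon\in(0,1/4]$, and let $N$ be large. Label an SRS of size $n_0=\lfloor\epsilon N\rfloor$, with sample variance $\widehat w$, and put $N'=N-n_0$. Let $s_g$ be $\epsilon$ plus the sample standard deviation in $A_g$, or $1$ if that stratum has fewer than two labels. Then $\epsilon\le s\le1$.

If $\av s^2/(1-\epsilon)\le\widehat w-\epsilon$, request $\lceil(1-\epsilon)N'P_gs_g/\av s\rceil$ new labels from each $A_g$, and let $\hmu'$ be the $P_g$-weighted average of their means. This uses at most $N'$ labels for large $N$. Otherwise let $\hmu'$ be the mean of a new SRS of size $N'$. Combine the first sample mean and $\hmu'$ with weights $n_0/N$ and $N'/N$. The result is unbiased, and the errors of the two parts are orthogonal.

Let $W$ be $N'$ times the conditional variance of $\hmu'$. In the first case $W\le\av s\av{\sigma_\G^2/s}/(1-\epsilon)$, and in the second $W=\Var(Y)$. Thus $W\le2\Var(Y)/\epsilon$ always. By the inequalities of Hoeffding and of Maurer and Pontil, for large $N$ we have
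\[
\sigma_\G\le s\le\sigma_\G+2\epsilon\qquad\text{and}\qquad|\widehat w-\Var(Y)|\le\epsilon
\]
except with probability $e^{-c_0N}$, where $c_0>0$ depends only on $\epsilon$ and the $P_g$. On this event, in either case,
\[
W\le\min\Big\{\Var(Y),\ \frac{(\av{\sigma_\G}+2\epsilon)^2}{1-\epsilon}+2\epsilon\Big\}.
\]
Beyond a threshold that does not depend on the model, $2e^{-c_0N}/\epsilon\le\min\{\zeta_N,\epsilon\}$. For such $N$,
\[
N\Var(\hmu)\le\min\big\{(1+\zeta_N)\Var(Y),\ \av{\sigma_\G}^2+\mathcal O(\epsilon)\big\}.
\]
At budget $N$, use $\G_j$ and $\epsilon=1/(j+3)$ for the largest $j\le N$ whose threshold is at most $N$. Use SRS if there is no such $j$. Then $j\to\infty$, and \eqref{eq:mart} completes the proof.
\end{proof}

\subsection*{Additional Notes}

\begin{note}[Real-valued labels]
The safety and efficiency upper bounds in Theorems~\ref{thm:sub} and~\ref{thm:main} use only that $Y\in[0,1]$. For exactly safe procedures, the lower bounds extend to every model whose conditional laws have densities with respect to a common probability measure $Q$. To see this, tilt $Q$ in place of the uniform distribution in Lemma~\ref{lem:rigid}. Then $f\equiv0$, and \eqref{eq:ric} gives $\hmu=\bar Y$ under $Q$. By absolute continuity, the same holds under the model and its perturbations \eqref{eq:path}.
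\end{note}

\begin{note}[High-probability guarantees]
For binary labels, Theorem~\ref{thm:lb2} also applies to procedures that retain the Chernoff bounds of SRS up to any finite factor $C_N$. Suppose that, for every model, $\Pr(\hmu\ge x)\le C_Ne^{-N\,\mathrm{kl}(x,\mu)}$ for all $x>\mu$, and likewise for the lower tail, where $\mathrm{kl}$ is the Bernoulli relative entropy. Under IID Bernoulli$(p)$ labels, the event $\{\hmu\ge x,\ N\bar Y=j\}$ has probability $\alpha p^j(1-p)^{N-j}$ for some $\alpha$ not depending on $p$. The bound is $\mathcal O(p^{Nx})$ as $p\to0$, so $\alpha=0$ whenever $j<Nx$. Thus $\hmu\le\bar Y$, and the lower tail gives $\hmu\ge\bar Y$. We do not claim that $V_\circ$ is attainable under this different requirement.
\end{note}

\begin{thebibliography}{99}\small
\bibitem{a1} A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan and T. Zrnic (2023a). Prediction-powered inference. \emph{Science} 382.
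\bibitem{a2} A. Angelopoulos, J. Duchi and T. Zrnic (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
\bibitem{a3} T. Armstrong (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem{a4} A. Aznag, R. Cummings and A. Elmachtoub (2023). An active learning framework for multi-group mean estimation. \emph{NeurIPS}.
\bibitem{c1} A. Carpentier, R. Munos and A. Antos (2015). Adaptive strategy for stratified Monte Carlo sampling. \emph{JMLR} 16.
\bibitem{c2} W. Cochran (1977). \emph{Sampling Techniques}, 3rd ed. Wiley.
\bibitem{e1} P. \'Etor\'e and B. Jourdain (2010). Adaptive optimal allocation in stratified sampling methods. \emph{Methodol. Comput. Appl. Probab.} 12.
\bibitem{g1} R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem{g2} V. Godambe and V. Joshi (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.} 36.
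\bibitem{h1} D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69.
\bibitem{h2} J. Hodges and E. Lehmann (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symposium}.
\bibitem{h3} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu (1993). Accelerating Gaussian diffusions. \emph{Ann. Appl. Probab.} 3.
\bibitem{i1} G. Imbens, C. Qin and S. Wager (2025). Admissibility of completely randomized trials: A large-deviation approach. Preprint.
\bibitem{k1} S. Karlin (1958). Admissibility for estimation with quadratic loss. \emph{Ann. Math. Statist.} 29.
\bibitem{k2} G. Kitagawa (1996). Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. \emph{J. Comput. Graph. Statist.} 5.
\bibitem{l1} P. Li, T. Zrnic and E. Cand\`es (2025). Robust sampling for active statistical inference. arXiv:2511.08991.
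\bibitem{l2} Y.-S. W. Lin, D. W. Ham and I. Bojinov (2026). Benefits and costs of adaptive sampling. arXiv:2604.24652.
\bibitem{m1} P. Mani, P. Xu, Z. Lipton and M. Oberst (2026). No free lunch: Non-asymptotic analysis of prediction-powered inference. \emph{ICML}. arXiv:2505.20178.
\bibitem{m2} A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. \emph{COLT}.
\bibitem{m3} J. Morimoto, J. Goldin and D. Ho (2025). Near-exponential savings for mean estimation with active learning. arXiv:2511.05736.
\bibitem{r1} J. Robins, A. Rotnitzky and L. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{JASA} 89.
\bibitem{s1} J. Shin, A. Ramdas and A. Rinaldo (2019). Are sample means in multi-armed bandits positively or negatively biased? \emph{NeurIPS}.
\bibitem{z1} T. Zrnic and E. Cand\`es (2024). Active statistical inference. \emph{ICML}.
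\end{thebibliography}

\end{document}
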